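# How Many Circles Does the Hard Scaled Relative Graph of an LTI System Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard *Scaled Relative Graph* (SRG) of a square, proper, real rational *Linear Time-Invariant* (LTI) system is an intersection of a continuum of annuli centered on the real axis. A computation keeps only finitely many. We determine asymptotically, with the leading constant, the least number of real-centered circles that give an outer bound with spherical Hausdorff error $\varepsilon$. Unless finitely many circles are exact, this number grows as $\varepsilon^{-1/2}$, $\varepsilon^{-1/2}\log(1/\varepsilon)$ or $\varepsilon^{-1+1/\kappa}$, according to whether $\kappa<2$, $\kappa=2$ or $\kappa>2$. Here $\kappa$ is the highest order of contact between the SRG boundary and the real axis. We prove that $2\kappa$ is an integer, and that for $n\ge2$ the maximum of $\kappa$ over $p\times p$ systems of order at most $n$ is $p(n-\frac12)$. The same number controls how many circles are needed to certify stabilizing gains.

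## I. Introduction

The Scaled Relative Graph [1] represents an operator by a set in the complex plane, and extends Nyquist-type reasoning to nonlinear feedback systems [2]. Its *hard* version [3] uses truncated signals and therefore admits unstable components.

Krebbekx, Baron-Prada, Tóth and Das [4] computed the hard SRG of square rational LTI systems exactly, building on the geometry in [5]. Their formula intersects one annulus for each real center $\alpha$, with radii given by $H_\infty$ norms. Related constructions use dissipativity [6], gains of closed operators [7], or data [8]. In practice the centers are restricted to a finite set. For instance, [8] uses 1000 equally spaced values. It is observed in [4] that a finite set gives an outer bound. To our knowledge, the accuracy attainable in this way has not been determined.

Classical results suggest an answer. The Beltrami–Klein map turns these SRGs into convex sets and the circles into lines. A planar convex body can be approximated to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ lines [9], and the sharp constant for smooth bodies is known [10]. Volume approximation of compact bodies in hyperbolic space has also been studied [11]. However, the Beltrami–Klein map degenerates on the real axis, which is where the limits of the stabilizing gains are read off.

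In this paper, we show that this degeneracy changes the exponent. For square, proper, real rational systems we obtain three results:

1. We find the asymptotically exact number of real-centered circles needed for a given accuracy. It is governed by a contact order $\kappa$.
2. The possible values of $\kappa$ are exactly $1,\frac32,2,\frac52,\dots$, and we find the largest one for each system size.
3. If $\kappa>1$, the best $N$ circles leave uncertified a set of stabilizing gains whose spherical length is of order $N^{-1/(\kappa-1)}$.

These lower bounds concern descriptions by circles. They are not complexity bounds for arbitrary algorithms that have access to the model.

Section II fixes the geometry, and Section III counts the circles. Section IV relates the count to the closed loop. Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

### A. Notation and Conventions

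We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio eventually stays between two positive constants. Constants may depend on the system.

We identify $\mathbb C_\infty=\mathbb C\cup\{\infty\}$ with the unit sphere by stereographic projection. The extended real axis is the equator, and $\alpha=\tan(\theta/2)$ is the point $e(\theta)=(\cos\theta,\sin\theta)$ of the equatorial plane. The great-circle distance is $d$, and the associated Hausdorff distance is $d_H$. On bounded sets, $d$ is equivalent to the Euclidean distance. It also accommodates the unbounded SRGs of unstable systems.

### B. The Hard SRG of LTI Systems

Throughout, $G$ is a proper real rational $p\times p$ transfer matrix. Its order is its McMillan degree. Let $S=S(G)$ be the closure in $\mathbb C_\infty$ of the set of points
$$\frac{\|y_T\|}{\|u_T\|}e^{\pm j\angle(u_T,y_T)},\qquad y=Gu,\quad T>0,\quad u_T\ne0,$$
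where $u$ is locally square integrable and the subscript denotes restriction to $[0,T]$.

For $\alpha\in\mathbb R$, put
$$R_\alpha=\|G-\alpha I\|_\infty,\qquad r_\alpha=1/\|(G-\alpha I)^{-1}\|_\infty .$$
A norm is taken to be $\infty$ if the transfer matrix does not exist or is not stable and proper. We use the following result of [4, Props. 2–3, Thm. 2]; see also [7]. The numbers $r_\alpha$ and $R_\alpha$ are the smallest and largest Euclidean distances from $\alpha$ to $S$, and $S=S_{\mathbb R}$, where
$$S_{\mathcal A}:=\bigcap_{\alpha\in\mathcal A}\{z\in\mathbb C_\infty: r_\alpha\le|z-\alpha|\le R_\alpha\}.\tag{1}$$

### C. Caps and Polygons

Let $X$ be a nonempty closed set, symmetric about the real axis. Its orthogonal projection $K_X$ onto the equatorial disk is its Beltrami–Klein image, and $X$ is *h-convex* if $K_X$ is convex. Define
$$\rho_X(\theta)=d(e(\theta),X),\qquad h_X(\theta)=\cos\rho_X(\theta)=\max_{v\in K_X}\langle v,e(\theta)\rangle .$$
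The function $\rho_X$ is 1-Lipschitz. We drop the subscript when $X=S$.

A *cap* with center $\theta$ is a set $B(\theta,\varrho)=\{z:d(z,e(\theta))<\varrho\}$. In the plane, caps are real-centered open disks, exteriors of such disks, and vertical half-planes. An *$N$-gon* is a nonempty set obtained by removing at most $N$ caps from $\mathbb C_\infty$. A *polygon* is an $N$-gon for some $N$.

If $|\mathcal A|=N$, then $S_{\mathcal A}$ is a $2N$-gon containing $S$. The h-convex hull of $N\ge4$ Nyquist samples is an $N$-gon, and remains one if some components of its complement are filled in.

### D. The Contact Order

Let $\Omega=\{\theta:\rho(\theta)>0\}$. Negative feedback with a scalar gain $k$ stabilizes $G$ exactly when $-1/k\notin S$, that is, when $-1/k$ corresponds to a point of $\Omega$.

By (1) and the Tarski–Seidenberg theorem, $S$ is semialgebraic [12]. Hence $\Omega$ has finitely many components, $h$ is piecewise analytic, and $h$ has convergent one-sided Puiseux expansions.

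An *end* is an endpoint $\theta_i$ of a component of $\Omega$, together with the side on which that component lies. On that side,
$$\rho(\theta_i\pm t)\sim c_it^{\kappa_i}\quad(t\downarrow0),\qquad c_i>0,\quad\kappa_i\ge1 .\tag{2}$$

**Definition 1.** The *contact order* of $G$ is $\kappa=\max_i\kappa_i$. If there are no ends, we set $\kappa=1$.

At an end located at a finite point $\alpha_i$, the two metrics are locally equivalent, so
$$\|(G-\alpha I)^{-1}\|_\infty\asymp|\alpha-\alpha_i|^{-\kappa_i}.\tag{3}$$
Thus $\kappa_i$ is the rate at which the closed-loop norm blows up at a stability limit. If $\kappa_i>1$, the complement of $S$ ends in a cusp.

## III. The Number of Circles

### A. What the Radii Determine

One might try to improve $S_{\mathcal A}$ by interpolating between the computed radii. The radii alone cannot justify this.

**Proposition 1.** *Let $\mathcal A$ be finite and $z\in S_{\mathcal A}\cap\mathbb C$. There is a $(p+2)\times(p+2)$ system of the same order as $G$, with the same radii on $\mathcal A$, whose hard SRG contains $z$.*

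*Proof.* See the appendix.

Suppose that a deterministic procedure sees only the order and finitely many radii, possibly chosen adaptively. If it returns a guaranteed outer bound, then that bound contains $S_{\mathcal A}$. What remains to be optimized is the choice of centers.

### B. Measuring the Error

The error can be measured on the real axis alone.

**Lemma 1.** *For nonempty closed h-convex sets $X,Y$,*
$$d_H(X,Y)=\max_\theta|\rho_X(\theta)-\rho_Y(\theta)|.$$

*Proof.* See the appendix.

Let $N(\varepsilon)$ be the least $N$ for which some $N$-gon $P\supseteq S$ satisfies $d_H(P,S)\le\varepsilon$. Removing $B(\theta,\rho(\theta))$ at equally spaced angles and using the Lipschitz property gives $N(\varepsilon)\le\lceil2\pi/\varepsilon\rceil$ for every system.

### C. The Exact Count

Put $\mu=h''+h$. This is defined outside a finite set. It is nonnegative and integrable because $h$ is a support function.

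**Theorem 1.** *Suppose that $S$ is not a polygon. As $\varepsilon\downarrow0$,*
$$
N(\varepsilon)\sim
\begin{cases}
\displaystyle \varepsilon^{-1/2}\int_\Omega\sqrt{\frac{\mu}{8\sin\rho}}\,d\theta, & \kappa<2,\\[3mm]
\displaystyle \varepsilon^{-1/2}\log\frac1\varepsilon\,\sum_{i:\,\kappa_i=2}\frac1{\sqrt{32c_i}}, & \kappa=2,\\[3mm]
\displaystyle \varepsilon^{-1+1/\kappa}\int_1^\infty\frac{dx}{2\sqrt{2x^\kappa-1}}\,\sum_{i:\,\kappa_i=\kappa}c_i^{-1/\kappa}, & \kappa>2,
\end{cases}\tag{4}
$$
*and each leading constant is finite and positive. Moreover:*

*(a) The least $|\mathcal A|$ with $d_H(S_{\mathcal A},S)\le\varepsilon$ lies between $N(\varepsilon)/2$ and $(1+o(1))N(\varepsilon)$. If $G$ is unstable, it is asymptotic to $N(\varepsilon)$.*

*(b) There is $c>0$ such that, for small $\varepsilon$, every $N$-gon within distance $\varepsilon$ of $S$ has $N\ge cN(\varepsilon)$, whether or not it contains $S$.*

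*Proof.* See the appendix.

In the three cases, the best error attainable with $N$ centers in (1) is therefore of order
$$N^{-2},\qquad(\log N)^2N^{-2},\qquad N^{-\kappa/(\kappa-1)}.$$
The first line of (4) is a weighted form of the classical formula in [10]. The other two come from the cusps. Part (b) shows that hulls of sampled frequency responses of a scalar system face the same lower bound.

## IV. Connection to the Closed Loop

### A. Which Contact Orders Occur

Semialgebraicity implies only that $\kappa$ is rational. Closed-loop stability imposes a stronger restriction.

**Proposition 2.** *Let $G$ have order $n$. There is a real rational function $F$ such that, whenever $r_\alpha>0$,*
$$\frac{F(\alpha)}{n+p}\le r_\alpha^{-2}\le(4n+1)F(\alpha).$$

*Proof.* See the appendix.

The function $F$ is obtained from two Lyapunov equations. By (3), its pole orders give the contact orders at finite ends.

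**Theorem 2.** *For every $G$, each $2\kappa_i$ is an integer. Over all $p\times p$ systems of order at most $n$,*
$$\max\kappa=p\,\max\{1,\;n-\tfrac12\},\tag{5}$$
*and the maximum is attained by a stable system. In particular, the set of all contact orders is $\{1,\frac32,2,\frac52,\dots\}$.*

*Proof.* See the appendix.

If $n\ge2$ and $p(n-\frac12)>2$, the fastest growth of $N(\varepsilon)$ among systems of that size is therefore
$$N(\varepsilon)\asymp\varepsilon^{-1+\frac{2}{p(2n-1)}} .$$
Consequently, the exponent in the elementary bound $\lceil2\pi/\varepsilon\rceil$ cannot be improved for all orders at once. This remains true for stable scalar systems, even with constants that depend on the system.

The restriction to half-integers is specific to the hard SRG. For $G(s)=(s+1)^{-4}$ we have $G(j\omega)=\omega^{-4}+4j\omega^{-5}+O(\omega^{-6})$. The distance from a small $\alpha>0$ to the Nyquist curve, and hence to the soft SRG, is asymptotic to $4\alpha^{5/4}$.

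### B. Certifying Stabilizing Gains

One use of the hard SRG proposed in [4] is to assess many gains from a single plot. An outer bound $P$ certifies the gain $k$ if $-1/k\notin P$. Let $L(N)$ be the infimum, over $N$-gons $P\supseteq S$, of the length of $\{\theta\in\Omega:e(\theta)\in P\}$. This measures the uncertified stabilizing gains with the weight $2\,dk/(1+k^2)$.

**Theorem 3.** *If $\kappa=1$, then $L(N)\le Ce^{-cN}$ for some $c,C>0$. If $\kappa>1$, then $L(N)\asymp N^{-1/(\kappa-1)}$.*

*Proof.* See the appendix.

## V. Examples

### A. SISO Examples

*Second-order systems.* The three scalar examples of [4] have the form $b/(s^2+a_1s+a_0)$ with $a_1,b>0$. Large gains stabilize them, and at high frequency $-\operatorname{Re}G\asymp\omega^{-2}$ and $|\operatorname{Im}G|\asymp\omega^{-3}$. Together with (5), this gives $\kappa=\frac32$. An SRG with $\kappa>1$ is not a polygon (see the appendix), so the optimal error is of order $N^{-2}$.

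Equally spaced centers in a fixed interval give an error of at least $c/N$ for these systems. To see this, extend the grid to a lattice of spacing $\Delta$. The slope of $r_\alpha$ tends to zero at the cusp. For small $\Delta$, some midpoint $\alpha$ between lattice points near the cusp therefore has $\Delta/8\le r_\alpha\le\Delta/4$. By Lemma 5 in the appendix, a cap that misses $S$ and contains $\alpha$ is a small disk near the cusp. Its center $\alpha'$ satisfies
$$|\alpha-\alpha'|<r_{\alpha'}\le r_\alpha+|\alpha-\alpha'|/4 .$$
Thus $|\alpha-\alpha'|<\Delta/3$, and $\alpha'$ is not a lattice point. Hence $\alpha\in S_{\mathcal A}$, although its Euclidean distance to $S$ is at least $\Delta/8$.

*An LC ladder.* For $n\ge2$ and any $a_1,\dots,a_n>0$, define
$$\chi_{-1}=\chi_0=1,\qquad\chi_i=a_is\chi_{i-1}+\chi_{i-2},\qquad g_n=\frac{\chi_{n-2}}{\chi_n}.\tag{6}$$
This describes a ladder of series inductors and shunt capacitors terminated by a unit resistor. The input is the source voltage, and the output is the voltage on the first capacitor. With unit elements, $g_2=1/(s^2+s+1)$ is the first example of [4].

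The proof of Theorem 2 shows that every gain $k>-1$ stabilizes $g_n$, and that $\kappa=n-\frac12$. This holds for all element values, so the high contact order requires no tuning.

With unit elements, that proof gives $r_{-t}\sim t^{n-1/2}$. A maximal disk near the cusp then covers an interval over which $t^{1/2-n}$ integrates to $2+o(1)$. By Lemma 5, the least number of caps that certifies all gains in $[1,K]$ is asymptotic to
$$\frac12\int_{1/K}^1t^{1/2-n}\,dt\sim\frac{K^{n-3/2}}{2n-3}\qquad(K\to\infty).$$
For $n=6$ and $K=100$, this leading term exceeds $10^8$.

### B. MIMO Examples

The static system given by a nilpotent Jordan block of size $p$ has $\kappa=p$. For $p=2$,
$$r_\alpha=\sqrt{\alpha^2+1/4}-1/2 .$$
There are two ends, both at the origin and both with $c_i=\frac12$. Hence $N(\varepsilon)\sim\frac12\varepsilon^{-1/2}\log(1/\varepsilon)$. For $p=3$, the count is of order $\varepsilon^{-2/3}$.

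Placing $-g_n$ in the lower left corner of the Jordan block gives the extremal system in (5).

## VI. Conclusion

We determined how accurately finitely many real-centered circles can describe the hard SRG of a square, proper, real rational system. The rate depends on a single half-integer, whose largest value for each system size is given by (5). Well-placed centers in the algorithm of [4] attain this rate, and no further processing of the radii alone improves the guaranteed bound.

Faster convergence requires other shapes and additional information about the system. The conic regions of [13] are natural candidates, since a flat ellipse can cover a long stretch of a thin cusp. Our lower bounds do not apply to them.

## Appendix: Proofs

**Proof of Proposition 1.** Write $z=x+jy$, and take $\operatorname{diag}(G,Z)$ with $Z=\begin{bmatrix}x&-y\\y&x\end{bmatrix}$. Both singular values of $Z-\alpha I$ equal $|z-\alpha|$, which lies in $[r_\alpha,R_\alpha]$ for $\alpha\in\mathcal A$. These radii are therefore unchanged. An input to the last two channels produces the point $z$. ∎

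**Proof of Lemma 1.** The inequality $\ge$ follows from the triangle inequality. For the converse, let $z\in Y$ have $\delta=d(z,X)>0$. By symmetry, we may write $z=(v_0,y)$ on the sphere with height $y\ge0$. The open spherical ball of radius $\delta$ about $z$ projects onto
$$U=\{v:|v|\le1,\ \langle v,v_0\rangle+y\sqrt{1-|v|^2}>\cos\delta\}.$$
This set is convex and disjoint from $K_X$. By separation, there is $\theta$ with $\langle v,e(\theta)\rangle\ge h_X(\theta)$ on $U$. The ball thus lies in the closed cap with center $\theta$ and radius $\rho_X(\theta)$.

If $\rho_X(\theta)<\pi$, this gives $d(z,e(\theta))+\delta\le\rho_X(\theta)$. If $\rho_X(\theta)=\pi$, then $X=\{-e(\theta)\}$, and the same relation holds with equality. Hence $\delta\le\rho_X(\theta)-\rho_Y(\theta)$. Exchanging $X$ and $Y$ completes the proof. ∎

The proof of Theorem 1 uses three further lemmas. A *sinusoid* is a function $\theta\mapsto\langle v,e(\theta)\rangle$.

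**Lemma 2.** *Let $P$ be a polygon. On an open arc where $\rho_P>0$ and which contains no center of a removed cap, $h_P$ is a sinusoid.*

*Proof.* The set $K_P$ is the unit disk intersected with finitely many half-planes, whose outer normals correspond to the cap centers. Fix $\theta$ in the arc. Every maximizer of $\langle v,e(\theta)\rangle$ on $K_P$ lies on one of the bounding lines. Otherwise it would be a local maximizer on the disk, hence equal to $e(\theta)$, and $\rho_P(\theta)$ would vanish.

A segment of maximizers would require a half-plane with outer normal $e(\theta)$, which is excluded. The maximizer is therefore unique. It is an endpoint of the intersection of $K_P$ with a bounding line, so it belongs to a fixed finite set. A unique maximizer depends continuously on $\theta$, and is thus constant on the arc. ∎

Fix $\varepsilon>0$. We say that a finite set of *nodes* $\theta$ *serves* an arc if removing the caps $B(\theta,\rho(\theta))$ gives a polygon $P$ with $\rho-\rho_P\le\varepsilon$ on that arc. Such a $P$ contains $S$, and $\rho_P=\rho$ at the nodes. Adding nodes preserves the property. By Lemma 1, error at most $\varepsilon$ is achieved once $\{\rho>\varepsilon\}$ is served.

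The next lemma uses the standard device of subdividing by both length and slope, as in [9].

**Lemma 3.** *Let $J$ be a closed arc of length $\ell\le a$ on which $a\le\rho\le4a$. Then $2+5\sqrt{\ell/\varepsilon}$ nodes suffice to serve $J$.*

*Proof.* For nonreal $z$, the function $u(\theta)=d(e(\theta),z)$ satisfies $u''=(1-u'^2)\cot u$, because $\cos u$ is a sinusoid. Since $|u'|\le1$ and $u\cot u\le1$, we get $(u^2)''\le2$. Taking limits and infima shows that $\rho_X^2-\theta^2$ is concave for every $X$.

Let $f=\rho^2-\theta^2$. Since $\rho$ is 1-Lipschitz, $f'$ decreases by at most $16a+2\ell\le18a$ on $J$. Put $m=\lceil\sqrt{5\ell/\varepsilon}\,\rceil$. At most $2m$ nodes, including the endpoints, divide $J$ into open pieces of length at most $\ell/m$ on each of which $f'$ decreases by at most $18a/m$. On each piece, $f$ exceeds its chord by at most
$$\tfrac14(\ell/m)(18a/m)\le a\varepsilon .$$
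The concave function $\rho_P^2-\theta^2$ agrees with $f$ at the nodes, so it lies above these chords. Hence $\rho^2-\rho_P^2\le a\varepsilon$, which gives $\rho-\rho_P\le\varepsilon$. ∎

Where $\rho\ge\varepsilon$, define
$$w=\cos(\rho-\varepsilon)-\cos\rho,\qquad\nu=\sqrt{\mu/(8w)} .$$
For small $\eta>0$, call a closed arc $J$ of length at most 1 *$\eta$-regular* if:

- $\rho>\varepsilon$ in its interior, and $h$ is $C^2$ with $\mu>0$ on $J$;
- each of $\mu$ and $w$ varies by a factor of at most $1+\eta$ on $J$;
- $\int_J\nu\ge1/\eta$.

**Lemma 4.** *An $\eta$-regular arc $J$ can be served by $(1+O(\eta))\int_J\nu$ nodes. Every polygon $P\supseteq S$ with $d_H(P,S)\le\varepsilon$ has at least $(1-O(\eta))\int_J\nu$ cap centers in the interior of $J$. The implied constants are absolute.*

*Proof.* Let $\mu_\pm$ and $w_\pm$ denote the extreme values on $J$. Regularity gives $w_+/\mu_-=O(\eta^2)$.

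Take adjacent nodes $\theta\pm\tau$, and let $\hat h$ be the sinusoid that agrees with $h$ there. Every intermediate direction is a nonnegative combination of $e(\theta\pm\tau)$, so $h_P\le\hat h$ between the nodes. The difference $u=\hat h-h$ solves $u''+u=-\mu$ with zero boundary values. The comparison principle holds on intervals shorter than $\pi$, and gives $u\le\mu_+(\sec\tau-1)$.

It therefore suffices that $\mu_+(\sec\tau-1)\le w_-$. This permits a spacing $2\tau=(1-O(\eta))/\nu$. Rounding and endpoints cost $O(1)$ nodes, which is $O(\eta)\int_J\nu$.

Conversely, let $(\theta-\tau,\theta+\tau)\subset J$ contain no cap center of $P$. There $\rho_P\ge\rho-\varepsilon>0$, so Lemma 2 shows that $u=h_P-h$ solves $u''+u=-\mu$. Integration by parts yields
$$2u(\theta)\cos\tau-u(\theta-\tau)-u(\theta+\tau)=\int_{-\tau}^{\tau}\sin(\tau-|x|)\,\mu(\theta+x)\,dx\ge2\mu_-(1-\cos\tau).\tag{7}$$
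Since $0\le u\le w$, we obtain $\mu_-(1-\cos\tau)\le w_+$. Every arc in $J$ that is free of centers thus has length at most $(1+O(\eta))/\nu$. ∎

**Proof of Theorem 1.** Choose a finite set $Z$, containing the ends, such that on each component of $\Omega\setminus Z$ the function $h$ is analytic and $\mu$ is either positive or identically zero.

Where $\mu\equiv0$, the function $h$ is a sinusoid. The interpolation in Lemma 4 then shows that finitely many nodes give zero error there. Since $S$ is not a polygon, Lemma 1 implies that $\mu>0$ on some component.

At an end, $h=1-\frac12c_i^2t^{2\kappa_i}+\cdots$ as a Puiseux series. Differentiating shows that $\mu$ is bounded near each end, and that $\mu\to1$ if $\kappa_i>1$. In particular, Lemma 2 shows that no polygon has $\kappa>1$. It also follows that the first integral in (4) is finite and positive when $\kappa<2$.

*Ends with $\kappa_i<2$.* Let $t$ be the distance from the end, and write $\rho(t)$ for the corresponding value. Take $\delta$ so small that $\rho$ is increasing on $(0,\delta]$. Starting at $t=\delta$, repeatedly form the arc
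$$J=[t-\rho(t)/2,\;t]\tag{8}$$
and move to its left endpoint. Stop when $\rho(t)\le\varepsilon$.

On each arc, $|J|\le\rho\le3|J|$ and $|J|>\varepsilon/2$. By Lemma 3, it is served by $O(\varepsilon^{-1/2}\int_J\rho^{-1/2})$ nodes. The whole neighborhood therefore costs
$$O\big(\varepsilon^{-1/2}\delta^{1-\kappa_i/2}\big).\tag{9}$$
Lemma 3 also serves a small $\delta$-neighborhood of any point of $Z\cap\Omega$ with $O(1+\sqrt{\delta/\varepsilon})$ nodes.

*The case $\kappa<2$.* Remove the $\delta$-neighborhood of $Z$. On the remaining compact arcs with $\mu>0$, we have $w\sim\varepsilon\sin\rho$ uniformly. For fixed $\eta$, these arcs split into finitely many pieces that are $\eta$-regular for all small $\varepsilon$.

Apply both bounds of Lemma 4 to these pieces. For the upper bound, add the costs of the removed neighborhoods and of the arcs with $\mu\equiv0$. Multiply by $\sqrt\varepsilon$, and let $\varepsilon$, $\eta$ and $\delta$ tend to zero in that order. This gives the first line of (4).

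*The case $\kappa\ge2$.* Consider an end with $\kappa_i\ge2$, and define $t_\varepsilon$ by $\rho(t_\varepsilon)=\varepsilon$. On $[t_\varepsilon,\delta]$,
$$\mu=1+o(1),\qquad w=\varepsilon(\rho-\varepsilon/2)(1+o(1)),$$
where the errors tend to zero with $\delta$, uniformly in $\varepsilon$.

Fix $\eta$, and then a sufficiently small $\delta<1$. Split $[t_\varepsilon,\delta]$ into arcs $[x,(1+\gamma)x]$, where $\gamma$ stays between two sufficiently small positive multiples of $\eta$. Since $\rho-\varepsilon/2\ge\rho/2$, the variation condition holds on each arc. Moreover,
$$\int_J\nu\ge c\gamma\,x^{1-\kappa_i/2}\varepsilon^{-1/2}\ge c\gamma\,\varepsilon^{-1/2}.$$
All these arcs are therefore $\eta$-regular for small $\varepsilon$. By Lemma 4, the necessary and sufficient number of caps for this end is, up to a factor $1+O(\eta)$,
$$\int_{t_\varepsilon}^{\delta}\frac{dt}{2\sqrt{\varepsilon(2\rho(t)-\varepsilon)}} .$$

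For $\kappa_i=2$, this integral is asymptotic to $\log(1/\varepsilon)/\sqrt{32c_i\varepsilon}$. For $\kappa_i>2$, substitute $t=t_\varepsilon x$, with $t_\varepsilon\sim(\varepsilon/c_i)^{1/\kappa_i}$. Dominated convergence gives the corresponding term in the last line of (4).

By (9) and Lemma 3, the rest of $\Omega$ costs $O(\varepsilon^{-1/2})$. This is negligible, as are the ends with $2\le\kappa_i<\kappa$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves (4).

*Part (a).* Each annulus removes at most two caps. If $G$ is unstable, then $R_\alpha=\infty$ and it removes at most one. This proves the lower bounds.

Conversely, a disk or disk exterior that misses $S$ is removed by the annulus with the same Euclidean center. A vertical half-plane is an increasing union of real-centered disks, and decreasing compact sets converge to their intersection in $d_H$. Hence $N((1-\eta)\varepsilon)$ annuli suffice for every $\eta\in(0,1)$. Now use (4).

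*Part (b).* If $d_H(P,S)\le\varepsilon$, then $|h_P-h|\le2\varepsilon\rho$ wherever $\rho\ge\varepsilon$. Fix $\eta$ and $\delta$ as above. On the regular arcs, $2\varepsilon\rho\le Cw$. Identity (7) does not require $P\supseteq S$, and it shows that subarcs free of cap centers have length $O(1/\nu)$. Since $\int_J\nu\to\infty$ uniformly over the regular arcs, summing gives $N\ge cN(\varepsilon)$. ∎

**Proof of Proposition 2.** Let $(A,B,C,D)$ be a minimal realization, and suppose $r_\alpha>0$. Put $D_\alpha=(D-\alpha I)^{-1}$. Then $T_\alpha=(G-\alpha I)^{-1}$ has the minimal realization
$$(A-BD_\alpha C,\;BD_\alpha,\;-D_\alpha C,\;D_\alpha),$$
whose state matrix is Hurwitz. Its Gramians $W_c,W_o$ solve nonsingular linear equations with coefficients rational in $\alpha$. Therefore
$$F(\alpha)=\operatorname{tr}(D_\alpha^\top D_\alpha)+\operatorname{tr}(W_cW_o)$$
is rational.

The second trace equals $\sum_i\sigma_i^2$, where $\sigma_1\ge\dots\ge\sigma_n$ are the Hankel singular values of $T_\alpha$. The standard bounds [14] are
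$$\max\{\|D_\alpha\|,\sigma_1\}\le\|T_\alpha\|_\infty\le\|D_\alpha\|+2\sum_i\sigma_i .$$
The first gives $F\le(n+p)\|T_\alpha\|_\infty^2$. The second and the Cauchy–Schwarz inequality give $\|T_\alpha\|_\infty^2\le(4n+1)F$. ∎

**Proof of Theorem 2.** For integrality and the upper bound, we may assume that ends exist. Choose a real $\beta\notin S$. The system $(G-\beta I)^{-1}$ is stable and has the same size and order as $G$. Shifting the output and exchanging input and output show that its closed hard SRG is the image of $S$ under $z\mapsto1/(z-\beta)$. This map is bi-Lipschitz on the sphere and preserves the equator, so it preserves every $\kappa_i$.

We may thus assume that $G$ is stable, so that all ends are finite. By (3) and Proposition 2, $2\kappa_i$ is the order of a pole of $F$, and hence an integer.

*Upper bound.* The right side of (5) is nondecreasing in $n$, so let $n$ be the exact order. Let $\alpha$ approach an end $\alpha_i$ from its stabilizing side, and put $t=|\alpha-\alpha_i|$. Define
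$$\phi(s,\alpha)=\det\begin{bmatrix}sI-A&-B\\C&D-\alpha I\end{bmatrix}=\det(D-\alpha I)\det(sI-A+BD_\alpha C).$$
This polynomial has degree at most $p$ in $\alpha$. For the values of $\alpha$ considered, it is Hurwitz of degree $n$ in $s$.

The lower right block of the inverse of the displayed matrix is $T_\alpha$. By Cramer's rule,
$$\|T_\alpha(j\omega)\|\le C_0\,\frac{\max\{1,|\omega|\}^n}{|\phi(j\omega,\alpha)|}.$$
The polynomial $s^n\phi(1/s,\alpha)$ has the same degree and stability properties as $\phi$. It therefore suffices to bound such a polynomial from below for $|\omega|\le1$.

Write $\phi=\phi_e(s^2,\alpha)+s\,\phi_o(s^2,\alpha)$. The polynomial $\phi_e(0,\alpha)$ is nonzero and has degree at most $p$, so $|\phi_e(0,\alpha)|\ge ct^p$. For $n\le1$, this already gives $|\phi(j\omega,\alpha)|\ge ct^p$.

Let $n\ge2$. All coefficients of a real Hurwitz polynomial are nonzero, so the degrees of $\phi_e$ and $\phi_o$ in their first argument sum to $n-1$. They have no common root, since otherwise $\phi$ would vanish at both $s_0$ and $-s_0$ for some $s_0$. Their resultant, which is a classical Hurwitz determinant up to sign, is thus a nonzero polynomial in $\alpha$ of degree at most $p(n-1)$. It equals $U\phi_e+V\phi_o$ for polynomials $U,V$ in both variables. Consequently,
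$$|\phi_e(-\omega^2,\alpha)|+|\phi_o(-\omega^2,\alpha)|\ge c\,t^{p(n-1)}\qquad(|\omega|\le1).$$

Choose a sufficiently small $c'>0$. If $\omega^2\le c't^p$, the bound on $\phi_e(0,\alpha)$ gives $|\phi|\ge|\phi_e|\ge ct^p/2$. Otherwise,
$$|\phi|^2=\phi_e^2+\omega^2\phi_o^2\ge\omega^2(\phi_e^2+\phi_o^2)\ge c''\,t^{p+2p(n-1)} .$$
In both cases, $|\phi|$ is at least a constant times $t^{p(n-1/2)}$. By (3), this proves the upper bound.

*The ladder.* Consider (6), and put $Y_i=\chi_i/\chi_{i-1}$. We have $Y_0=1$ and $Y_i=a_is+1/Y_{i-1}$. By induction, $\operatorname{Re}Y_i>0$ and $\chi_i\neq0$ whenever $\operatorname{Re}s\ge0$. It follows that
$$\chi_n+k\chi_{n-2}=\chi_{n-1}\big(a_ns+(1+k)/Y_{n-1}\big)$$
is Hurwitz for every $k>-1$.

On the imaginary axis, the recursion gives $\operatorname{Re}(\chi_i\overline{\chi_{i-1}})=1$ for all $i\ge0$. Hence
$$\operatorname{Im}g_n(j\omega)=-\frac{a_n\omega}{|\chi_n(j\omega)|^2},\qquad g_n(j\omega)\sim-\frac1{a_na_{n-1}\omega^2}\quad(\omega\to\infty).$$
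Choosing a large $\omega$ with $\operatorname{Re}g_n(j\omega)=-t$ shows that
$$r_{-t}(g_n)=\inf_\omega|g_n(j\omega)+t|=O(t^{n-1/2}).$$

Since $g_n$ has no finite imaginary zero, a minimizing frequency must satisfy $a_na_{n-1}\omega^2\sim1/t$. The imaginary part then gives a matching lower bound. Thus $r_{-t}(g_n)\sim c\,t^{n-1/2}$, with $c=1$ for unit elements.

*Attainment.* Put $g=g_n$ for $n\ge2$, and $g=0$ for $n\le1$. Let $G$ have ones on the superdiagonal, the entry $-g$ in position $(p,1)$, and zeros elsewhere. This system is stable and has order at most $n$. Since
$$\det(\alpha I-G)=\alpha^p+g,$$
the inverse $(G-\alpha I)^{-1}$ is stable and proper for every $\alpha>0$.

For $v=(1,\alpha,\dots,\alpha^{p-1})^\top$,
$$(G-\alpha I)v=(0,\dots,0,-g-\alpha^p)^\top .$$
Therefore $0<r_\alpha\le\inf_\omega|g(j\omega)+\alpha^p|$. The right side is $O(\alpha^{p(n-1/2)})$ for $n\ge2$, and equals $\alpha^p$ for $n\le1$. The origin is thus an end whose order attains (5).

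Taking $n=0$ gives every positive integer. Taking $p=1$ and $n\ge2$ gives the remaining half-integers. ∎

**Lemma 5.** *At an end with $\kappa_i>1$, let $J_x$ be the arc at distances between $x$ and $2x$ from the end. For small $x$, every cap that misses $S$ and meets $J_x$ has radius $O(x^{\kappa_i})$.*

*Proof.* Measure angles from the end. The cap meets the equator in an arc $(t-\varrho,t+\varrho)$, where $0\le t-\varrho<2x$ and $\varrho\le\rho(t)$. The function $t-\rho(t)$ is nondecreasing, and for small $x$ it exceeds $2x$ at $t=3x$. Hence $t<3x$, and (2) gives the claim. ∎

**Proof of Theorem 3.** Near each end, use the arcs (8). Each is covered by the maximal cap centered at its midpoint, and each satisfies $\int_J\rho^{-1}\ge\frac13$. The compact remainder of $\Omega$ is covered by finitely many caps that miss $S$.

Covering all of $\Omega$ except the points within distance $x$ of an end therefore takes $O(\log(1/x))$ caps if $\kappa=1$, and $O(x^{1-\kappa})$ caps if $\kappa>1$. The uncovered length is $O(x)$, which proves both upper bounds.

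For the lower bound, take an end of order $\kappa>1$. By Lemma 5, $N$ caps that miss $S$ cover at most $CNx^\kappa$ of the length of $J_x$. With $x=(2CN)^{-1/(\kappa-1)}$, a length of at least $x/2$ remains uncovered. ∎
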